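# How Much Can Nonlinear Estimators Gain Over Polyharmonic Smoothing Splines on Fractal-Like Signals?

Claude

*Autonomous unpublished manuscript*

***Abstract*—A tuned polyharmonic smoothing spline is the minimum mean square error (MMSE) estimator of a fractional Brownian field (fBm) from noisy samples on a grid. We compare it with the best nonlinear estimator when the Gaussian hypothesis is removed. We consider all fields on $\mathbb R^d$, $d\ge2$, with stationary increments and the variogram of an fBm of exponent $0<H<1$. They are sampled on a large window in white Gaussian noise, and our results concern the limit of strong noise. First, the spline is asymptotically optimal if and only if the field admits a stationary coupling with an fBm such that the difference has variogram $o(\|\tau\|^{2H})$ at large lags. Second, if the histograms of pixel differences stay away from the Gaussian at all large lags, nonlinear estimation gains an explicit factor, on logarithmic average over the noise level. Third, for self-similar isotropic fields, the ratio of the MMSE to the spline error tends to a constant $\kappa$ with $C_1p^{\alpha}\le\kappa\le C_2p^{1-\alpha}$. Here $\alpha=d/(d+2H)$, and $p$ is the largest fraction of the variance that an invariantly coupled fBm can explain. Both exponents are optimal. For $d=2$ and $H=0.4$, the upper bound is within 0.13 dB of the best possible one. Among self-similar isotropic fields, $\kappa=1$ only for the fBm, and every value in $[0,1]$ is taken by a mixing field.**

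***Index Terms*—Fractal image model, innovations, nonlinear MMSE estimation, polyharmonic smoothing splines, stationary coupling.**

## I. INTRODUCTION

Two statistical properties of natural images have been reported many times [3], [4]:

1) their power spectrum is close to a power law;
2) the histograms of their filtered versions are far from Gaussian, and change little with scale.

Tirosh, Van De Ville, and Unser [1] built a denoising method on the first property. They turned Duchon's smoothing spline [2] into a digital filter and proved that it is the MMSE estimator of an fBm. In their experiments, it came within 2 dB of the oracle Wiener filter. They proposed it as a reference for linear methods, and left open how it compares with nonlinear ones outside the Gaussian model.

The second property is the usual explanation for the success of nonlinear methods. However, a one-dimensional histogram says nothing about the dependence between pixels. It is not clear that it guarantees any gain over the best linear filter, nor which feature of the law of an image determines that gain. We address both questions without a parametric model.

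The Gaussian theory of splines is now very general [5], and limits of denoising for natural images have been estimated numerically [6]. Outside the Gaussian case, conditions for exact linearity of the optimal estimator are given in [7]. A stability estimate for a scalar signal appears in [8], and fixed-domain optimality of kriging for non-Gaussian fields is studied in [9].

The closest results concern a random vector in Gaussian noise. Zadik [10] bounded the integral $\int \mathrm{mmse}(t)\,t^{-1/2}dt$ by a Gaussian width. In [11], this integral is compared, with optimal constants, to the maximal correlation with a Gaussian vector. For a fractional Brownian field with $d\ge2$, the integral per unit volume diverges like a power. Moreover, we need one coupling that is shift-invariant and serves all scales at once.

We prove three results for fields with stationary increments and the fBm variogram, in dimension $d\ge2$ and in strong Gaussian noise.

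- Theorem 1 is a necessary and sufficient condition for the spline to be asymptotically MMSE-optimal.
- Theorem 2 shows that the two empirical properties above force a nonlinear gain, on average over the noise level.
- Theorem 3 treats self-similar isotropic fields. It bounds the gain from both sides, with optimal exponents, in terms of one number.

Several tools are borrowed. We use the innovations process [12] and the relation between information and MMSE [14], [15]. Producing a Gaussian partner by integrating a deterministic kernel against the driving Brownian motion is an idea of Eldan, Mikulincer, and Zhai [13]. Proposition 4 is an inequality of Carlson type [17]. The link between perfect filtering and the absence of couplings goes back to Furstenberg [19]. The new step is to carry out the construction on the error spectrum, frequency by frequency. The power law then converts an integral over noise levels into the error at a single noise level.

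Section II sets up the problem, and Section III relates estimation errors to couplings. The theorems are proved in Section IV. Section V gives the extremal examples.

## II. MATHEMATICAL PRELIMINARIES

### A. Notation

We fix $d\ge2$ and $0<H<1$, and set

$$s=H+\frac d2,\qquad \alpha=\frac d{2s}\in\left(\tfrac12,1\right),\qquad c=\frac{\sin\pi\alpha}{\pi},\qquad S(\omega)=\|\omega\|^{-2s}.$$

Integrals over the frequency $\omega\in\mathbb R^d$ include the factor $(2\pi)^{-d}$. The letter $C$ denotes constants that depend only on $d$ and $H$. There is a constant $\nu>0$ such that, for all $F\ge0$,

$$\int F(S(\omega))\,d\omega=\nu\int_0^\infty F(z)\,z^{-\alpha-1}dz.\tag{1}$$

We also use the identity $c\int_0^\infty z^{-\alpha}(1+z)^{-1}dz=1$.

### B. Fractal-Like Fields

A real, jointly measurable random field $f$ with $f(0)=0$ is *fractal-like* if its increments are centered and strictly stationary, and

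$$\mathbb E f(\tau)^2=2\int(1-\cos\langle\omega,\tau\rangle)\,S(\omega)\,d\omega=v\|\tau\|^{2H}.\tag{2}$$

The Gaussian fractal-like field is the fBm. For a test function $\psi$ of zero mean, $f(\psi)=\int f\psi$ has variance $\int|\hat\psi|^2S$. This isometry extends $f(\psi)$ to all real distributions $\psi$ with $\hat\psi\in L_2(S\,d\omega)$, including $\delta_\tau-\delta_0$.

A *stationary coupling* is a pair $(f,B)$ with jointly stationary increments, in which $B$ is an fBm. Its cross-spectrum has the form $\rho(\omega)S(\omega)$ with $|\rho|\le1$. We call $\rho$ the *coherence*.

The field is *self-similar and isotropic* if $a^{-H}f(aR\,\cdot)$ has the law of $f$ for all $a>0$ and all rotations $R$. A stationary coupling is *invariant* if the pair has this property. Its coherence is then a real constant, equal to the correlation coefficient of $f(\tau)$ and $B(\tau)$.

### C. Estimation From Noisy Samples

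The data are $g[k]=f(k)+\sigma n[k]$, where $n$ is independent standard white Gaussian noise. The spline of [1] is $\sum_k g[k]\varphi(x-k)$, with

$$\hat\varphi=\frac{S}{\sigma^2+S+A},\qquad A(\omega)=\sum_{k\ne0}S(\omega+2\pi k).$$

Its mean square error, averaged over a pixel, depends only on (2). By the error formula of [16], it equals

$$R_{\rm sp}(\sigma)=\int\Big[S(1-2\hat\varphi)+\hat\varphi^2(\sigma^2+S+A)\Big]d\omega=\int\frac{S\,(\sigma^2+A)}{\sigma^2+S+A}\,d\omega.\tag{3}$$

Let $Q=[0,M]^d$, and let $P$ subtract the mean over $Q$. The best error of an arbitrary estimator is

$$R_M(\sigma)=M^{-d}\,\mathbb E\big\|Pf-\mathbb E[Pf\mid g[k]-g[l],\ k,l\in\{0,\dots,M-1\}^d]\big\|^2_{L_2(Q)}.$$

Discarding the mean gray level plays the role of the constraint in [1] that the weights sum to one. We study the ratio

$$K(\sigma)=\limsup_{M\to\infty}\frac{R_M(\sigma)}{R_{\rm sp}(\sigma)}.$$

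All results below hold equally with $\liminf$ in this definition.

### D. Continuous Observations

Let $W_t$ be a cylindrical Brownian motion on $L_2(\mathbb R^d)$, independent of $f$ and of any given field coupled to it. Let $\mathcal H$ be the space of real $\psi$ with $\int|\hat\psi|^2(1+S)<\infty$. Compactly supported functions of zero mean are dense in $\mathcal H$. We observe

$$Y_t(\psi)=t f(\psi)+W_t(\psi),\qquad\psi\in\mathcal H,$$

and denote the filtration of $Y$ by $\mathcal F_t$. The bridge $Y_u-(u/t)Y_t$, $u\le t$, is independent of the signals and of $Y_t$. Conditioning the signals on $\mathcal F_t$ is thus the same as conditioning them on $Y_t$.

Put $m_t(\psi)=\mathbb E[f(\psi)\mid\mathcal F_t]$ and $\varepsilon_t=f-m_t$. The quadratic form $\mathbb E\,\varepsilon_t(\psi)^2$ is shift-invariant and is at most the error of the Wiener filter. Hence

$$\mathbb E\,\varepsilon_t(\psi)^2=\int|\hat\psi|^2S\,e_t\,d\omega,\qquad 0\le e_t(\omega)\le\frac1{1+tS(\omega)}.\tag{4}$$

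We call $e_t$ the *error spectrum*. We fix a version that is jointly measurable and nonincreasing in $t$. The optimal and linear errors per unit volume are

$$\mathcal E(t)=\int S e_t\,d\omega,\qquad \mathcal L(t)=\int\frac{S\,d\omega}{1+tS}=\frac\nu c\,t^{\alpha-1},$$

and we write $\kappa(t)=\mathcal E(t)/\mathcal L(t)\le1$. We also define

$$I(t)=\frac12\int_0^t\mathcal E(u)\,du,\qquad I_G(t)=\frac12\int_0^t\mathcal L(u)\,du=\frac12\int\log(1+tS)\,d\omega=\frac{\nu\,t^\alpha}{2c\alpha}.$$

Let $X$ be a square-integrable random element of a separable Hilbert space, and let $J(X,t)$ be the mutual information between $X$ and $tX+W_t$. By [14], [15],

$$J(X,t)=\frac12\int_0^t\mathbb E\big\|X-\mathbb E[X\mid uX+W_u]\big\|^2du\le\frac t2\,\mathbb E\|X\|^2.\tag{5}$$

Splitting the noise into two independent parts and using data processing gives, for any pair $(X,X')$ and $0<\theta<1$,

$$J(X+X',t)\le J\big(X,t/(1-\theta)\big)+J(X',t/\theta).\tag{6}$$

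The next two results connect $\mathcal E$ and $I$ with finite windows and with the grid. They are proved in the appendices. Let

$$\mathcal E_M(t)=M^{-d}\,\mathbb E\|Pf-\mathbb E[Pf\mid PY_t]\|^2_{L_2(Q)},\qquad I_M(t)=M^{-d}J(Pf,t).$$

*Proposition 1:* For every fractal-like field, $\mathcal E_M(t)\le Ct^{\alpha-1}$. Moreover, $\mathcal E_M(t)\to\mathcal E(t)$ and $I_M(t)\to I(t)$ as $M\to\infty$.

*Proposition 2:* Let $\sigma\ge1$, $t=\sigma^{-2}$, and $\eta=\frac12t^{(1-\alpha)/4}=\frac12\sigma^{-H/(2s)}$. For every fractal-like field,

$$\kappa((1+\eta)t)-C\eta\le K(\sigma)\le\kappa((1-\eta)t)+C\eta.$$

## III. ERROR SPECTRA AND GAUSSIAN COUPLINGS

### A. From the Error Spectrum to a Coupling

A field that is hard to estimate must be strongly correlated with some fBm.

*Proposition 3:* Every fractal-like field has a stationary coupling whose coherence is

$$r(\omega)=\left(\int_0^\infty e_t(\omega)^2S(\omega)\,dt\right)^{1/2}.\tag{7}$$

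If $f$ is self-similar and isotropic, then $e_t(\omega)=e(tS(\omega))$ for a nonincreasing function $e$, and the coupling is invariant.

*Proof:* By (4), $r\le1$. Consider the innovations

$$V_t(\psi)=Y_t(\psi)-\int_0^tm_u(\psi)\,du=W_t(\psi)+\int_0^t\varepsilon_u(\psi)\,du.$$

These are continuous $\mathcal F_t$-martingales with covariations $t\langle\psi,\chi\rangle$. By Lévy's theorem and the density of $\mathcal H$ in $L_2$, the process $V$ is a cylindrical Brownian motion.

Since $f$ is independent of $W$, and $m_u$ is orthogonal to $\varepsilon_u$,

$$\mathbb E\big[f(\chi)\,(V_b-V_a)(\psi)\big]=\int_a^b\mathbb E[\varepsilon_u(\chi)\varepsilon_u(\psi)]\,du=\int_a^b\langle k^\chi_u,\psi\rangle\,du,$$

where $k_u^\chi$ has Fourier transform $Se_u\hat\chi$. The kernel $k^\chi$ is square-integrable in time and space, with squared norm $\int|\hat\chi|^2Sr^2$. Consequently,

$$G(\chi)=\int_0^\infty\langle k^\chi_u,dV_u\rangle$$

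is the orthogonal projection of $f(\chi)$ onto the closed linear span of $V$. The field $G$ is Gaussian. Its spectrum and its cross-spectrum with $f$ both equal $r^2S$.

Apply to $G$ the Fourier multiplier $1/r$ on $\{r>0\}$, and add an independent fBm filtered to the set $\{r=0\}$. The result is an fBm $B$ whose coherence with $f$ is $r$. Every step commutes with shifts, so the coupling is stationary.

Now let $f$ be self-similar and isotropic, and put $\lambda=a^{-2s}$. The substitution

$$f\mapsto a^{-H}f(aR\,\cdot),\qquad W_t\mapsto a^{-H}\lambda^{-1}W_{\lambda t}(aR\,\cdot)$$

preserves the law of $(f,W)$ and transforms $Y$ and $V$ in the same way as $W$. It follows that $e_t(\omega)$ depends only on $tS(\omega)$, so that $r$ is constant. The substitution also preserves the span of $V$. Thus $G$ transforms like $f$, and the coupling is invariant. ∎

To compare (7) with the estimation error, we introduce

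$$C_2=\frac{c}{2(1-\alpha)}\left(\frac{2\alpha}{2\alpha-1}\right)^{\alpha},\qquad C_3=\frac{c}{2\alpha^\alpha(1-\alpha)^{1-\alpha}},$$

$$\Psi(x)=\min\big\{C_2\,x^{1-\alpha},\ 1-C_3(1-x)\big\},\qquad0\le x\le1.$$

The function $\Psi$ is concave and increasing, and $\Psi(x)<1$ for $x<1$.

*Proposition 4:* If $0\le e(z)\le1/(1+z)$ and $x=\int_0^\infty e^2dz$, then

$$c\int_0^\infty e(z)z^{-\alpha}dz\le\Psi(x).$$

*Proof:* We may assume $x>0$. Let $z_0=x(2\alpha-1)/(2\alpha)$ and $u(z)=\min(z^{-\alpha},z_0^{-\alpha})$. Using $e\le1$ and the Cauchy–Schwarz inequality,

$$\int e\,z^{-\alpha}dz\le\int(z^{-\alpha}-u)\,dz+\sqrt x\,\|u\|_{L_2}=z_0^{1-\alpha}\left(\frac\alpha{1-\alpha}+\frac{2\alpha}{2\alpha-1}\right)=\frac{C_2}{c}\,x^{1-\alpha}.$$

Next, let $e_0=1/(1+z)$. The maximum of $z^\alpha/(1+z)$ is $\alpha^\alpha(1-\alpha)^{1-\alpha}$. Therefore

$$1-x=\int(e_0^2-e^2)\,dz\le2\int\frac{e_0-e}{1+z}\,dz\le\frac c{C_3}\int(e_0-e)z^{-\alpha}dz.$$

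This gives the second bound, because $c\int e_0z^{-\alpha}dz=1$. ∎

### B. From a Coupling to the Information Rate

Conversely, a field that is correlated with an fBm cannot be too easy to estimate. Given a stationary coupling, let $S\,b_t$ be the spectrum of $B-\mathbb E[B\mid\mathcal F_t]$, defined as in (4). Linear estimation of $B$ from $Y_t$ shows that

$$b_t\le1-\frac{|\rho|^2tS}{1+tS}=\frac{1+(1-|\rho|^2)tS}{1+tS}.\tag{8}$$

*Proposition 5:* For every stationary coupling,

$$I(t)\ge-\frac12\int\log b_t\,d\omega\ge I_G(t)-\frac12\int\log\big(1+(1-|\rho|^2)tS\big)\,d\omega.\tag{9}$$

*Proof:* The second inequality follows from (8). For the first, tile the half-space $\omega_1>0$ by cubes $U$ of side $2\pi/N$. For each $U$, take the real and imaginary parts of the inverse Fourier transform of $1_U$, and all their translates by $N\mathbb Z^d$. After normalization, these functions form an orthonormal system.

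Filter them by $S^{-1/2}$ and evaluate $B$ on the results. This produces independent standard Gaussian variables. Each variable attached to $U$ has MMSE $\bar b_U$ given $\mathcal F_t$, where $\bar b_U$ is the average of $b_t$ over $U$.

Fix finitely many cubes and $\epsilon>0$. By martingale convergence and stationarity, every variable centered far enough inside $Q$ has MMSE at most $\bar b_U+\epsilon$ given $PY_t$. For each $U$, there are $2(M/N)^d(1-o(1))$ such variables.

A standard Gaussian variable with MMSE $b$ shares at least $-\frac12\log b$ nats with the observation. The information about independent variables is at least the sum of their individual informations. Finally, $B\to f\to PY_t$ is a Markov chain. Proposition 1 therefore gives

$$I(t)\ge-\sum_UN^{-d}\log(\bar b_U+\epsilon).$$

Let $\epsilon\to0$ and include all cubes. Then let $N\to\infty$ along powers of two. Lebesgue's differentiation theorem and Fatou's lemma give (9). ∎

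## IV. MMSE ESTIMATION OF FRACTAL-LIKE FIELDS

### A. When the Spline Is Optimal

*Theorem 1:* For a fractal-like field $f$, the following statements are equivalent.

1) $K(\sigma)\to1$ as $\sigma\to\infty$.
2) There is a stationary coupling with $\mathbb E|f(\tau)-B(\tau)|^2=o(\|\tau\|^{2H})$ as $\|\tau\|\to\infty$.

*Proof:* By Proposition 2, statement 1) is equivalent to $\kappa(t)\to1$ as $t\to0$. For a stationary coupling and a unit vector $\theta$,

$$a^{2H}\,\mathbb E|f(\theta/a)-B(\theta/a)|^2=4\int(1-\cos\langle\omega,\theta\rangle)\big(1-\operatorname{Re}\rho(a\omega)\big)S(\omega)\,d\omega.$$

The weight $(1-\cos\langle\omega,\theta\rangle)S$ is positive almost everywhere. It is also dominated by the integrable function $\min(2,\|\omega\|^2)S$. Thus the estimate in 2) is equivalent to

$$\operatorname{Re}\rho(a\,\cdot)\to1\quad\text{in measure on compact subsets of }\mathbb R^d\setminus\{0\},\text{ as }a\to0.\tag{10}$$

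Assume 1), and take the coupling of Proposition 3. Let $\Delta_t=(1+tS)^{-1}-e_t\ge0$. Factoring the difference of squares in (7) and substituting $t=a^{2s}u$, we obtain

$$1-r(a\omega)^2\le2\int_0^\infty\frac{S(\omega)\,\Delta_{a^{2s}u}(a\omega)}{1+uS(\omega)}\,du.\tag{11}$$

For each fixed $u$, a change of variables gives

$$\int S(\omega)\,\Delta_{a^{2s}u}(a\omega)\,d\omega=\mathcal L(u)\big(1-\kappa(a^{2s}u)\big)\longrightarrow0.$$

The integrand in (11) is at most $S/(1+uS)^2$. By dominated convergence, the integral of (11) over any compact subset of $\mathbb R^d\setminus\{0\}$ tends to zero. This proves (10).

Conversely, assume (10), and put $a=t^{1/(2s)}$ in (9). Then

$$0\le I_G(t)-I(t)\le\frac{t^\alpha}2\int\log\big(1+(1-|\rho(a\omega)|^2)S(\omega)\big)\,d\omega=o(t^\alpha),$$

since $\log(1+S)$ is integrable. Both $\mathcal E$ and $\mathcal L$ are nonincreasing. For any fixed $h>0$, it follows that

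$$\frac{ht}2\,\mathcal E(t)\ge I((1+h)t)-I(t)\ge\frac{ht}2\,\mathcal L((1+h)t)-o(t^\alpha).$$

Hence $\liminf_{t\to0}\kappa(t)\ge(1+h)^{\alpha-1}$. Letting $h\to0$ proves 1). ∎

### B. The Gain Guaranteed by a Histogram

Let $X$ be a centered random variable, and let $w(X)$ be its largest squared correlation with a Gaussian variable over all couplings. In terms of the quantile function $q_X$ and the normal distribution function $\Phi$,

$$w(X)=\frac1{\operatorname{Var}X}\left(\int_0^1q_X(u)\,\Phi^{-1}(u)\,du\right)^2.$$

This is the population version of the Shapiro–Wilk statistic [18]. It equals one only for Gaussian variables. We define

$$w_f=\limsup_{k\in\mathbb Z^d,\ \|k\|\to\infty}w(f(k)),$$

which depends only on the histograms of noise-free pixel differences.

*Theorem 2:* For every fractal-like field,

$$\limsup_{T\to\infty}\frac1{\log T}\int_1^TK(\sigma)\,\frac{d\sigma}\sigma\le\Psi(w_f).$$

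*Proof:* Let $t_0=T^{-2}$ and $\Lambda=\log(1/t_0)$. In Proposition 2, $\eta$ is integrable against $dt/t$ on $(0,1]$. The substitution $t'=(1-\eta)t$ changes $dt/t$ by a factor $1+O(\eta)$. Therefore

$$2\int_1^TK(\sigma)\frac{d\sigma}\sigma\le\int_{t_0}^1\kappa(t)\frac{dt}t+C.$$

Consider the measure $d\mu=\nu^{-1}\|\omega\|^{-d}d\omega$. By (1), its image under $S$ is $dz/z$. The annulus $\mathcal A=\{1\le S\le1/t_0\}$ thus has measure $\Lambda$. From the definition of $\kappa$,

$$\int_{t_0}^1\kappa(t)\frac{dt}t=\int\left[c\int_{t_0}^1e_t(\omega)\,(tS)^{-\alpha}S\,dt\right]d\mu(\omega).$$

By (4), the bracket is at most $CS^{1-\alpha}$ when $S<1$, and at most $C(t_0S)^{-\alpha}$ when $S>1/t_0$. These two regions contribute at most $C$. On $\mathcal A$, Proposition 4 bounds the bracket by $\Psi(r(\omega)^2)$. Jensen's inequality gives

$$\frac1\Lambda\int_{t_0}^1\kappa(t)\frac{dt}t\le\Psi\left(\frac1\Lambda\int_{\mathcal A}r^2d\mu\right)+\frac C\Lambda.\tag{12}$$

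We now use the Gaussian field $G$ from the proof of Proposition 3. Since $\mathbb E[f(\tau)G(\tau)]=\operatorname{Var}G(\tau)$, the squared correlation of $f(\tau)$ and $G(\tau)$ is the ratio of their variances. Hence

$$2\int(1-\cos\langle\omega,\tau\rangle)\,Sr^2\,d\omega\le w(f(\tau))\,v\|\tau\|^{2H}.\tag{13}$$

Put $\ell=t_0^{-1/(2s)}$. Integrate (13) against $(2\pi)^{-d}\|\tau\|^{-2s}d\tau$ over $1\le\|\tau\|\le\ell$, and keep only $\omega\in\mathcal A$ on the left. By (2), with the roles of $\tau$ and $\omega$ exchanged, the resulting integral in $\tau$ is

$$v\|\omega\|^{2H}-O(\|\omega\|^2+\ell^{-2H}).$$

After multiplication by $S$, the error term has a bounded integral over $\mathcal A$. We conclude that

$$\int_{\mathcal A}r^2\,d\mu\le\int_{1\le\|\tau\|\le\ell}w(f(\tau))\,d\mu(\tau)+C.$$

The annulus on the right also has measure $\Lambda$. Finally, $\sqrt w$ is 1-Lipschitz in $L_2$ on standardized variables, and $f(\tau)-f(\lfloor\tau\rfloor)$ has bounded variance. Thus $\limsup_{\|\tau\|\to\infty}w(f(\tau))=w_f$. Substituting into (12) finishes the proof. ∎

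In particular, $w_f<1$ guarantees an average relative gain of at least $C_3(1-w_f)$, whatever the dependence between pixels.

### C. Self-Similar Fields

For a self-similar isotropic field, define the *Gaussian fraction*

$$p(f)=\sup\{\rho^2:\ (f,B)\text{ is an invariant coupling}\}.$$

Clearly, $p(f)\le w_f$. Put

$$q=\frac{2\alpha-1}{\alpha},\qquad C_1=c\,(1-\alpha)^{-\alpha}q^{1-2\alpha}.$$

*Theorem 3:* Let $f$ be fractal-like, self-similar, and isotropic, and let $p=p(f)$. Then $\kappa(t)$ equals a constant $\kappa$, and

$$|K(\sigma)-\kappa|\le C\sigma^{-H/(2s)}\qquad(\sigma\ge1).$$

Moreover,

$$C_1\,p^{\alpha}\le\kappa\le C_2\,p^{1-\alpha},\tag{14}$$

$$C_3(1-p)\le1-\kappa\le(1-p)^\alpha.\tag{15}$$

In particular, $\kappa\le\Psi(w_f)$. We have $\kappa=1$ if and only if $f$ is an fBm. We have $\kappa=0$ if and only if $f$ is uncorrelated with the fBm in every invariant coupling.

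*Proof:* By Proposition 3 and (1),

$$\kappa(t)=c\int_0^\infty e(z)z^{-\alpha}dz$$

for all $t$. Hence $I=\kappa I_G$, and the estimate for $K$ follows from Proposition 2. Proposition 3 also gives $\int e^2dz\le p$. By Proposition 4, $\kappa\le\Psi(p)$. This proves the right side of (14) and the left side of (15).

Now take any invariant coupling. By (9),

$$\kappa I_G(t)\ge I_G(t)-I_G((1-\rho^2)t).$$

Since $I_G$ is proportional to $t^\alpha$, this proves the right side of (15).

It remains to prove the left side of (14). As in Proposition 3, $b_t(\omega)=b(tS(\omega))$ for a nonincreasing function $b$. We take $e$ and $b$ right-continuous. The first inequality in (9), combined with (1), reads

$$\alpha\int_0^\infty(-\log b(z))\,z^{-\alpha-1}dz\le\frac\kappa c.\tag{16}$$

In particular, $b(0+)=1$.

Fix $\lambda>1$, put $t_j=\lambda^j$ for $j\in\mathbb Z$, and choose $\psi\ne0$ with spectrum in $\{1\le S\le\lambda\}$. Let $D_j$ and $D_j'$ be the increments, between $t_j$ and $t_{j+1}$, of the martingales $m_t(\psi)$ and $\mathbb E[B(\psi)\mid\mathcal F_t]$. The first martingale tends to $f(\psi)$ as $t\to\infty$, and the second tends to zero as $t\to0$. Therefore

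$$\rho\int|\hat\psi|^2S\,d\omega=\sum_j\mathbb E[D_jD_j'].$$

Furthermore,

$$\mathbb ED_j^2=\int|\hat\psi|^2S\,\big[e(t_jS)-e(t_{j+1}S)\big]\,d\omega,$$

and the same formula holds for $D_j'$ with $b$ in place of $e$. Apply the Cauchy–Schwarz inequality with the weights $t_j^{1-\alpha}$ and $t_j^{\alpha-1}$. Every $z\in(t_jS,t_{j+1}S]$ satisfies $t_j\le z\le\lambda^2t_j$. Letting $\lambda\to1$ gives

$$\rho^2\le\int_0^\infty z^{1-\alpha}(-de)\cdot\int_0^\infty z^{\alpha-1}(-db).\tag{17}$$

The first factor equals $(1-\alpha)\kappa/c$, by integration by parts.

For the second factor, let $z(y)=\inf\{z:-\log b(z)\ge y\}$, with $\inf\emptyset=\infty$. The left side of (16) equals $\int_0^\infty z(y)^{-\alpha}dy$. Hölder's inequality with exponents $\alpha/(1-\alpha)$ and $1/q$ then gives

$$\int_0^\infty z^{\alpha-1}(-db)=\int_0^\infty z(y)^{\alpha-1}\exp(-y)\,dy\le\left(\frac\kappa c\right)^{(1-\alpha)/\alpha}q^{\,q}.$$

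Thus (17) becomes $\rho^2\le(1-\alpha)q^q(\kappa/c)^{1/\alpha}$, which is $C_1|\rho|^{2\alpha}\le\kappa$.

Finally, if $p=1$, the finite-dimensional distributions of $f$ are arbitrarily close in quadratic mean to those of the fBm, so $f$ is an fBm. The last assertions now follow from (14) and (15). ∎

For a self-similar field, sampling with step $h$ at noise level $\sigma$ is equivalent to sampling with step one at level $\sigma h^{-H}$. The constant $\kappa$ is therefore also the limiting ratio for fine sampling at a fixed noise level.

## V. EXTREMAL EXAMPLES

### A. The Smallest Gain

*Proposition 6:* For every $p\in(0,1]$, there is a self-similar isotropic fractal-like field with Gaussian fraction $p$ and $\kappa=p^{1-\alpha}$.

*Proof:* Let $f=\xi B$, where $\xi$ is independent of $B$, equals $p^{-1/2}$ with probability $p$, and is zero otherwise. Revealing $\xi$ changes the information by at most $\log2$. Proposition 1 therefore gives $I(t)=pI_G(t/p)=p^{1-\alpha}I_G(t)$.

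The correlation of $f$ with $B$ is $\sqrt p$. In any other stationary coupling, the shift-invariant event $\{f\not\equiv0\}$ is independent of the fBm, whose increments are ergodic. By the Cauchy–Schwarz inequality, the correlation is at most $\sqrt p$. ∎

### B. The Largest Gain

The next field has all the symmetries and second moments of the fBm, but is determined by finitely many parameters. Related self-similar processes arise from horocycle flows [20].

*Proposition 7:* For every $p\in[0,1]$, there is a self-similar isotropic fractal-like field with mixing increments, Gaussian fraction $p$, and $\kappa=p^\alpha$.

*Proof:* We first treat $p=0$. View $\mathbb R^d\times(0,\infty)$ as hyperbolic space, and let $\mathbf G=SO_0(d+1,1)$ be its group of orientation-preserving isometries. This group contains the maps $(x,y)\mapsto(aRx+x_0,ay)$. It has a cocompact torsion-free lattice $\Gamma$ [21].

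Let $F$ be the distance to the union of the lifts of one closed geodesic. This function is $\Gamma$-invariant, bounded, and 1-Lipschitz. Draw $\gamma$ from the invariant probability measure on $\Gamma\backslash\mathbf G$, and define

$$Z(x)=\int_0^\infty\big[F(\gamma(x,y))-F(\gamma(0,y))\big]\,y^{H-1}dy.\tag{18}$$

The bracket is $O(\min(1,\|x\|/y))$. Hence the integral converges and is continuous in $\gamma$.

Invariance of the measure shows that $Z$ is self-similar and isotropic, with centered stationary increments. The increments are mixing by the Howe–Moore theorem [22], which states that a closed noncompact subgroup of $\mathbf G$ acts in a mixing way on $\Gamma\backslash\mathbf G$.

If $\gamma$ maps the vertical axis onto a lift of the geodesic, then $Z(x)>0$ for some $x$. By continuity, the variance of $Z(x)$ is positive. After normalization, $Z$ satisfies (2).

For $x\in Q$, restricting (18) to $M^{-n}\le y\le M^n$ causes an error $O(1/M)$ if $n$ is a large enough constant. In the hyperboloid model, a matrix within $\epsilon$ of the identity moves the point $(x,y)$ by a distance $O(\epsilon(1+\|x\|^2+y^2)/y)$. On the restricted range, this is at most $\epsilon M^{O(1)}$.

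The compact manifold $\Gamma\backslash\mathbf G$ has $\epsilon$-nets of size polynomial in $1/\epsilon$. Consequently, $Z=Z_1+Z_2$ on $Q$, where $Z_1$ takes $M^{O(1)}$ values and $|Z_2|=O(1/M)$. By (5) and (6),

$$I_M(t)=O(M^{-d}\log M+tM^{-2}).$$

Thus $\kappa=0$, and $p(Z)=0$ by Theorem 3.

For general $p$, take $f=\sqrt p\,B+\sqrt{1-p}\,Z$, with $B$ and $Z$ independent. Its increments are mixing. Conditioning on $Z$ gives $I(t)\ge I_G(pt)$. Inequality (6) gives $I(t)\le I_G(pt/(1-\theta))$ for every $\theta\in(0,1)$. Hence $\kappa=p^\alpha$.

The correlation of $f$ with $B$ is $\sqrt p$. Given another invariant coupling $(f,B')$, make $B'$ and $(B,Z)$ conditionally independent given $f$. This preserves invariance, so $B'$ is uncorrelated with $Z$. Its correlation with $f$ is therefore at most $\sqrt p$. ∎

### C. Sharpness of the Bounds

Propositions 6 and 7 show that neither exponent in (14) can be improved. More precisely, at every $p\in(0,1]$, the two bounds are attained up to the factors $C_1$ and $C_2$. These examples also show that the left side of (15) has the correct order as $p\to1$. Table I gives the constants for images. The orders measured in [1] are close to $s=1.4$.

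**TABLE I. Constants for $d=2$ (rounded)**

| $s$ | $\alpha$ | $C_1$ | $C_2$ | $C_3$ | $C_2$ in dB |
|---|---|---|---|---|---|
| 1.2 | 5/6 | 0.822 | 1.025 | 0.125 | 0.11 |
| 1.4 | 5/7 | 0.758 | 1.029 | 0.226 | 0.12 |
| 1.5 | 2/3 | 0.722 | 1.042 | 0.260 | 0.18 |

Histograms can certify a gain, but they cannot limit it. The normalized sum of $n$ independent copies of $Z$ has $\kappa=0$ for every $n$, by (6). Yet its finite-dimensional distributions converge to those of the fBm, and its index $w_f$ tends to one. This is why the converse bounds require couplings of entire fields.

## VI. CONCLUSION

For fields with stationary increments and the fBm variogram, in dimension at least two and in strong Gaussian noise, we characterized when the polyharmonic smoothing spline is optimal among all estimators. The field must be an fBm up to a remainder of lower order, in a stationary coupling. Persistently non-Gaussian histograms exclude this and guarantee an explicit average gain. For self-similar isotropic fields, the Gaussian fraction confines the gain to a range with optimal exponents.

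These are statements about the Bayes risk, and they do not provide an algorithm. The guaranteed gain is a worst case over all dependence structures, and is small when $w_f$ is close to one. We have not determined whether $C_2$ can be replaced by one, or whether the exponent on the right of (15) is optimal. The field of Proposition 6 is not ergodic for $p<1$, so sharpness of the upper bound in (14) is proved only for the full class.

## APPENDIX I
## PROOF OF PROPOSITION 1

*Uniform bound.* Let $\ell=t^{-1/(2s)}$. If $M\ge\ell$, divide $Q$ into equal cubes of side between $\ell/2$ and $\ell$, and estimate $f$ by the block averages of $Y_t/t$. After applying $P$, this estimator depends only on $PY_t$. Its error per unit volume is at most $C(\ell^{2H}+1/(t\ell^d))\le Ct^{\alpha-1}$. If $M<\ell$, the zero estimator has error at most $CM^{2H}\le Ct^{\alpha-1}$.

*Lower limit.* The observation $PY_t$ is $\mathcal F_t$-measurable. Summing (4) over an orthonormal basis of the zero-mean functions on $Q$ gives

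$$\mathcal E_M(t)\ge\int Se_t\left(1-M^{-2d}|\hat1_Q|^2\right)d\omega\longrightarrow\mathcal E(t).$$

*Upper limit.* Let $\chi$ be the indicator of the unit cube, and let $\chi_N=N^{-d}\chi(\cdot/N)$. Define $Y_t(\chi)=t\int f\chi+W_t(\chi)$ and $D=f(0)-Y_t(\chi)/t$. Then

$$D=f(\delta_0-\chi_N)-W_t(\chi_N)/t+Y_t(\chi_N-\chi)/t.$$

The last term is $\mathcal F_t$-measurable, and the middle term tends to zero in $L_2$. The MMSE of $D$ given $\mathcal F_t$ is therefore

$$\lim_{N\to\infty}\int|1-\hat\chi_N|^2Se_t\,d\omega=\mathcal E(t).$$

By martingale convergence, this value is attained within any $\epsilon>0$ by a function of the zero-mean observations in a bounded window.

At points $x$ far enough inside $Q$, estimate $f(x)$ by $Y_t(\chi(\cdot-x))/t$ plus the translate of that function. Near the boundary, use the average of $Y_t/t$ over a unit cube in $Q$ that contains $x$. Adding a constant to the data adds a constant to this estimator, so its projection by $P$ depends only on $PY_t$. By stationarity, its error per unit volume is at most $\mathcal E(t)+\epsilon+O(1/M)$.

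Thus $\mathcal E_M(t)\to\mathcal E(t)$. The convergence of $I_M$ follows from (5) and the uniform bound. ∎

## APPENDIX II
## PROOF OF PROPOSITION 2

Let $f^\circ(x)=f(\lfloor x\rfloor)$, and define $\mathcal E_M^\circ$ and $I_M^\circ$ with $f^\circ$ in place of $f$. Observing $P(tf^\circ+W_t)$ is equivalent to observing the differences of $g$, with $\sigma^2=1/t$. Since $\mathbb E|f(x)-f^\circ(x)|^2\le C$,

$$\left|\sqrt{R_M(\sigma)}-\sqrt{\mathcal E_M^\circ(t)}\right|\le C.\tag{19}$$

Apply (6) in both directions with $\theta=\eta^2$. Together with (5), this gives

$$I_M((1-\theta)u)-Cu/\theta\le I_M^\circ(u)\le I_M(u/(1-\theta))+Cu/\theta.$$

For $t/2\le u\le3t/2$, the uniform bound of Proposition 1 now yields

$$|I_M^\circ(u)-I_M(u)|\le C(\theta t^\alpha+t/\theta)\le C\eta^2t^\alpha.$$

Compare the increments of $I_M^\circ$ and $I_M$ on $[(1-\eta)t,t]$ and on $[t,(1+\eta)t]$. Since both errors are nonincreasing,

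$$\mathcal E_M((1+\eta)t)-C\eta t^{\alpha-1}\le\mathcal E_M^\circ(t)\le\mathcal E_M((1-\eta)t)+C\eta t^{\alpha-1}.$$

By (19), the same bounds hold for $R_M(\sigma)$, with a larger $C$.

Finally, the integrand of (3) exceeds $S\sigma^2/(S+\sigma^2)$ by an amount between $0$ and $\min(A,S)$. This minimum is integrable: $A$ is bounded on $[-\pi,\pi]^d$, and $S$ is integrable outside that cube. Hence $0\le R_{\rm sp}(\sigma)-\mathcal L(t)\le C$. Also, $\mathcal L((1\pm\eta)t)=\mathcal L(t)(1+O(\eta))$. Divide by $R_{\rm sp}(\sigma)$, let $M\to\infty$, and apply Proposition 1. ∎
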